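# Tight Bounds on the Number of Difficulty Levels for Cost Sensitive Decision-Making in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system must decide when a two-choice question has received enough answers. Gao, Liu, Ooi, Wang and Chen (SIGMOD 2013) base this decision on a Beta distribution of answer accuracy, and they report savings over systems that assume one fixed accuracy. This leaves open how large the savings can be, and how much of the distribution is needed to obtain them.

In this paper, we settle both questions up to constant factors. Suppose that the accuracy follows a Beta$(a,b)$ distribution with $a>b$, and that the error rate must be within a small $\varepsilon$ of its infimum. The best strategy then uses $\Theta(\varepsilon^{-1/2})$ answers on average. We study strategies that maximize profit under a model with $k$ difficulty levels. A level is an accuracy $p\in[1/2,1)$, optionally paired with the accuracy $1-p$ at no greater weight. We prove that the best such strategy uses $\Theta(\varepsilon^{-1/2}\ln^{(k)}(1/\varepsilon))$ answers, where $\ln^{(k)}$ is the $k$-fold iterated logarithm, truncated below at 1. The constants do not depend on $k$. Thus the best fixed accuracy model loses a logarithmic factor, and $\ln^*(1/\varepsilon)-O(1)$ levels are necessary and sufficient for a constant factor. The same bounds hold for strategies that stop as soon as one of $k$ linear thresholds is reached.

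**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes

**Keywords:** Crowdsourcing, Decision-making, Lower bounds

## 1. INTRODUCTION

Crowdsourcing systems obtain reliable results from unreliable workers by asking each question several times. Every answer has a price, so the system needs a termination strategy. The usual method is to choose a probability model of the answers and compute the most profitable strategy for that model.

Existing systems differ in how finely they model the difficulty of questions. CrowdScreen [13] gives every question the same accuracy. Other methods use a finite grid of difficulties [7, 10]. Gao et al. [8] use a continuum, namely a Beta distribution, and their experiments show that it saves workers.

Three questions remain. First, how much can the continuum save over a well tuned fixed accuracy? Second, could a model with only a few difficulty levels recover the savings? A lower bound is not immediate, because a designer may choose unrealistic levels, weights and losses just to induce a good strategy. Third, the strategy of [8] is stored as a large table. How much of this table is needed?

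In this paper, we answer these questions for two-choice questions whose accuracy follows Beta$(a,b)$ with $a>b$. Our proofs also cover a wider class of distributions (Assumption 1). We require an error rate within $\varepsilon$ of its infimum, for sufficiently small $\varepsilon$. The optimal expected cost is then $\Theta(\varepsilon^{-1/2})$, in agreement with classical sequential analysis [6, 12]. Our contributions are as follows:

- We prove that a strategy that is optimal for a model with $k$ levels needs $\Omega(\varepsilon^{-1/2}\ln^{(k)}(1/\varepsilon))$ answers. The levels, weights, error loss and budget may all be tuned to $\varepsilon$ and to the true distribution. We require only that the model's accuracies lie in $(0,1)$ and that no level favours wrong answers.
- We construct a model with at most $k$ accuracies, all above $1/2$, that attains this bound. One level therefore loses a factor $\Theta(\ln(1/\varepsilon))$, two levels lose $\Theta(\ln\ln(1/\varepsilon))$, and no fixed number of levels matches the Beta model.
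- We prove the same tight bound for strategies given by $k$ linear thresholds. The table of [8], which has order $\varepsilon^{-3}$ entries at this accuracy, can be replaced by $\ln^*(1/\varepsilon)$ thresholds at a constant factor in cost. This number is optimal up to an additive constant.

Section 2 outlines the argument and Section 3 fixes the setting. Section 4 proves the lower bound. Section 5 gives the matching strategies. Section 6 discusses earlier work, and Section 7 concludes.

## 2. OVERVIEW

This section is informal and is not used in the proofs.

Put $d=\varepsilon^{-1/2}$. To reach the target, a strategy must resolve questions whose accuracy is about $1/d$ above one half. For these it needs a lead of about $d$ votes. A fixed accuracy model demands this lead from every question. A question of accuracy $(1+u)/2$ then takes about $d/u$ answers, and the average cost is about $\int_{1/d}^1 (d/u)\,du=d\ln d$.

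A second level at $u=t/d$ lets easier questions stop at a lead of about $d(\ln t)/t$. The cost becomes about $d\ln t+d(\ln t)(\ln d)/t$, which is of order $d\ln\ln d$ when $t=\ln^2d$. Each further level takes one more logarithm.

For the lower bound, we do not try to locate the levels of the model. We first show that every cheap and accurate strategy stops at a sequence of statuses on widely separated scales. We then show that the model's posterior median must move to a new level at each of them. A model with $k$ levels allows only $k-1$ such moves.

## 3. PRELIMINARIES

**Question status:** The two choices are equally likely to be correct. Given the correct choice and the accuracy $A_Q$, the answers are independent, and each is correct with probability $A_Q$. In [8], a status is the pair $(m,l)$ of vote counts, with $m\ge l$. We use the coordinates $z=(n,x)$, where $n=m+l$ is the number of answers and $x=m-l$ is the *lead*. A *tie* is a status with $x=0$.

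**Strategy:** A strategy observes the sequence of statuses, may use random bits, and stops after $\tau$ answers. It returns the majority choice and breaks a tie by a fair coin.

**Accuracy of answers:** We call $2A_Q-1$ the *bias* of the question. Its true density on $(-1,1)$ is $f$.

**ASSUMPTION 1.** *We have $f(u)\ge f(-u)$ for all $u>0$. For some $\gamma\in[0,1]$, uniformly over $0<u\le 1/2$,*
$$f(u)+f(-u)=\Theta(1),\qquad f(u)-f(-u)=\Theta(u^\gamma).$$

For Beta$(a,b)$ we have $f(u)/f(-u)=((1+u)/(1-u))^{a-b}$, so the assumption holds with $\gamma=1$ whenever $a>b$. Accuracy uniform on $[1/2,1]$ gives $\gamma=0$. Under Assumption 1 the majority is always a most probable choice, so nothing is lost by returning it.

**Error and cost:** Let $S_n$ be a walk with independent $\pm1$ steps of mean $u$, with law $\Pr_u$ and expectation $E_u$. We omit the subscript when $u=0$. A superscript $x$ means that the walk starts at $x$ instead of 0. The lead is $|S_n|$.

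Let $e(u)$ be the error probability at bias $u$. The true error rate is $\int_{-1}^0f(u)\,du+\mathrm{exc}(\tau)$. The *excess error* and the *cost* are
$$\mathrm{exc}(\tau)=\int_0^1(f(u)-f(-u))\,e(u)\,du,\qquad \mathrm{cost}(\tau)=\int_0^1(f(u)+f(-u))\,E_u\tau\,du. \tag{1}$$
In lower bounds we may assume that the cost is finite.

**Change of measure:** For $u\ge0$, put $\theta=\operatorname{artanh}u$ and $\psi=\ln\cosh\theta$. We have $u\le\theta$ and $\psi\le\theta^2/2$. For $u\le1/2$ we also have $\theta\le2u$ and $\psi\le u^2$.

The likelihood ratio of $\Pr_u$ to $\Pr$ after $n$ steps is $e^{\theta S_n-n\psi}$. Let $F$ be an event determined by the random bits and the statuses up to time $n$. By sign symmetry, for $u>0$,
$$\Pr{}_u(F)=E[\cosh(\theta S_n)e^{-n\psi};F],\qquad 2e(u)=E[e^{-\theta|S_\tau|-\tau\psi}]. \tag{2}$$
The last integrand is 0 when $\tau=\infty$.

Under $\Pr$, the process $e^{-\theta|S_t|-t\psi}$ has zero drift away from ties and drift $-ue^{-t\psi}$ at a tie. Bounded convergence gives, for $u>0$ and $x\ge0$,
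$$u\,E^x\sum_{t<\tau}e^{-t\psi}\mathbf 1\{S_t=0\}=e^{-\theta x}-E^x[e^{-\theta|S_\tau|-\tau\psi}]\le e^{-\theta x}. \tag{3}$$

**Conventions:** The function $\ln^{(k)}$ is the $k$-fold iterate of $x\mapsto\max(1,\ln x)$, and $\ln^*x$ is the least $k$ with $\ln^{(k)}x=1$. If $1\le x\le x'\le x^2$, then $\ln^{(k)}x'\le2\ln^{(k)}x$ for every $k\ge1$.

The positive constants $c,C$ may change from line to line. All constants, including the threshold in "sufficiently small $\varepsilon$", depend only on $f$. Table 1 lists the main symbols.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $\varepsilon$ | target excess error |
| $d$ | $\varepsilon^{-1/(1+\gamma)}$, equal to $\varepsilon^{-1/2}$ in the Beta case |
| $\lambda$ | ratio $L_Q/C_Q$ of the error loss to the price of an answer |
| $B$ | budget on the number of answers, possibly infinite |
| $u_i,\theta_i,\psi_i$ | bias of level $i$ and its transforms |
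| $w_i$ | weight of level $i$ |

## 4. LOWER BOUND

In this section, we define models with few levels, establish properties shared by all accurate strategies, and combine the two.

### 4.1 Models with Few Levels

**DEFINITION 4.1 ($k$-LEVEL STRATEGY).** *A $k$-level model has at most $k$ levels $0\le u_1<u_2<\dots<1$. Level $i$ puts prior mass $w_i^+$ on bias $u_i$ and $w_i^-$ on bias $-u_i$, where $w_i^+\ge w_i^-\ge0$ and $w_i=w_i^++w_i^->0$.*

*A $k$-level strategy is a strategy that minimizes $\lambda\cdot(\text{error probability})+(\text{expected number of answers})$ under such a model, subject to $\tau\le B$, for some $\lambda\ge0$ and $B\le\infty$.*

This is the linear profit objective of [8] with a different prior. Equally profitable decisions may be chosen arbitrarily. With equally likely choices and equal error rates below $1/2$, the linear programming strategy of CrowdScreen [13] is a 1-level strategy, by duality.

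**PROBLEM DEFINITION 1.** *Find the infimum $N_k(\varepsilon)$ of $\mathrm{cost}(\tau)$ over all $k$-level strategies with $\mathrm{exc}(\tau)\le\varepsilon$. Both quantities are measured under the true density $f$.*

Put $g_i=\lambda(w_i^+-w_i^-)/2\ge0$. For real $n,x\ge0$ and $y\ge1$, define
$$h_i(n,x)=w_i\cosh(\theta_ix)e^{-n\psi_i},\qquad H=\sum_ih_i,\qquad I(n)=\sum_ig_iu_ie^{-n\psi_i},$$
$$R_y(n,x)=\sum_ig_i\min(1,u_iy)\,e^{-\theta_ix-n\psi_i}.$$
The posterior probability of level $i$ is $h_i/H$. By (2) and (3), a $k$-level strategy maximizes
$$E\sum_{t<\tau}\big[I(t)\mathbf 1\{S_t=0\}-H(t,|S_t|)\big].$$
Thus income is earned only at ties, as Gao et al. observed for the Beta model [8, Theorem 4.4]. The expected income is at most $\sum_i g_i$, so $E_{u_i}\tau<\infty$ for every level.

Call a status *terminal* if the strategy stops there with positive probability. Optimality has two consequences.

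**(A)** Taking $t$ more answers at a terminal status $(n,x)$ is not profitable. Since $H(t,|S_t|)$ is a martingale, this means that if $n+t\le B$, then
$$E^x\sum_{j<t}I(n+j)\mathbf 1\{S_j=0\}\le tH(n,x).$$

**(B)** Stopping at time $n$ on an event $F$ known at that time is not profitable:
$$E\Big[\sum_{n\le t<\tau}H(t,|S_t|);F\Big]\le E\Big[\sum_{n\le t<\tau}I(t)\mathbf 1\{S_t=0\};F\Big].$$

**LEMMA 4.1.** *Let $(n,x)$ be a terminal status of a $k$-level strategy. Let $r\ge\max(1,x)$ be an integer with $n+2r^2\le B$. Then $R_y(n,x)\le Cry\,H(n,x)$ for all $y\ge r$.*

PROOF. Apply (A) with $t=2r^2$. By a change of measure, level $i$ contributes $g_iu_ie^{-\theta_ix-n\psi_i}V_i$ to the left side. Here $V_i$ is the expected number of visits to 0 before time $2r^2$ under $\Pr^x_{-u_i}$.

This walk reaches 0 by time $r^2$ with probability at least $\Pr(S_{r^2}\le-r)\ge c$. Hence
$$V_i\ge c\sum_{j<r^2}e^{-j\psi_i}\Pr(S_j=0)\ge c\min(r,1/u_i).$$
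For $u_i>1/2$, the last step uses only $j=0$. Otherwise it uses $\Pr(S_j=0)\ge c/\sqrt{j+1}$ for even $j<\min(r^2,u_i^{-2})$.

Thus $R_r(n,x)\le Cr^2H(n,x)$. Finally, $R_y\le(y/r)R_r$. □

### 4.2 Properties of Accurate Strategies

In this subsection, $\tau$ is any strategy with $\mathrm{exc}(\tau)\le\varepsilon$ and cost $N<\infty$, and $\varepsilon$ is sufficiently small.

There is an absolute constant $p_0>0$ such that, for all integers $s\ge4$,
$$\Pr\big(|S_t|\ge2s\text{ for all }t\in[s^2,2s^2]\big)\ge p_0. \tag{4}$$
Indeed, $\Pr(S_{s^2}\ge4s)\ge c$. By Kolmogorov's inequality, the walk then stays within $2s$ of that value for $s^2$ steps with probability at least $3/4$.

**LEMMA 4.2.** *There is a constant $\kappa>0$ such that $D=\lfloor\kappa d\rfloor$ satisfies $\Pr(\tau\le3D^2)\le p_0/2$.*

PROOF. Let $n\ge4$ and $F=\{\tau\le n,\ |S_\tau|\le\eta\sqrt n\}$. For $0<u\le n^{-1/2}$, equation (2) gives $2e(u)\ge e^{-2\eta-1}\Pr(F)$. By (1),
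$$\varepsilon\ge ce^{-2\eta}n^{-(1+\gamma)/2}\Pr(F).$$
Kolmogorov's inequality now gives
$$\Pr(\tau\le n)\le\eta^{-2}+Ce^{2\eta}(n/d^2)^{(1+\gamma)/2}.$$
Choose $\eta$ large and then $\kappa$ small. □

For an integer $r\ge1$, an *$r$-status* is a terminal status with $n\le r^2$ and $x\le r$.

**LEMMA 4.3.** *There is a constant $C_1$ such that $y=C_1N$ has the following properties.*

*(a) $y\ge D$.*

*(b) $y\ge E\sum_{t<\tau}\mathbf 1\{S_t=0\}$.*

*(c) If $r\le D$ and $q=re^{-y/r}\ge2$, there is an $r$-status with $n\ge q^2$.*

PROOF. By (1) and (2),
$$N\ge cE\sum_{t<\tau}\int_0^{1/2}e^{-tu^2}du\ge cE\sum_{t<\tau}(t+1)^{-1/2}.$$
Together with Lemma 4.2, this gives (a).

For (b), note that $|S_t|-\sum_{j<t}\mathbf 1\{S_j=0\}$ is a martingale. By Jensen's inequality, the process $\sqrt{S_t^2+t+1}$ has drift at most $(t+1)^{-1/2}$. The expected number of ties is therefore
$$\lim_{t\to\infty} E|S_{\min(\tau,t)}|\le1+E\sum_{t<\tau}(t+1)^{-1/2}\le CN.$$

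For (c), suppose that no such status exists. Take $u\in[1/r,1/q]$ and $t=\lfloor r/(40u)\rfloor\le r^2$. By (2) and Lemma 4.2, $\Pr_u(\tau>q^2)\ge1/(2e)>0.18$. Since $ut\le r/2$, Kolmogorov's inequality gives
$$\Pr{}_u\big(\max_{j\le t}|S_j|>r\big)\le4t/r^2\le0.1.$$
Hence $\Pr_u(\tau>t)\ge0.08$ and $E_u\tau\ge cr/u$. Integration over $u$ gives $N\ge cr\ln(r/q)=cC_1N$, which is false for large $C_1$. □

We fix this $y$ for the rest of Section 4. Let $C_2\ge2$ and $C_3\ge7$ be constants to be chosen later. Define
$$r^+=\lfloor ye^{-C_3y/r}\rfloor,\qquad 0^+=0,\qquad r_1=\lfloor D/C_2\rfloor,\qquad r_{j+1}=r_j^+.$$

**LEMMA 4.4.** *Suppose that $1\le r\le D$ and $r^+\ge1$. Then there are an $r$-status $z$ and an integer $s$ with*
$$\max(4r^+,\ ye^{-3y/r}/8)\le s\le r$$
*and the following property. For every $r^+$-status $z'$, some point $z_\alpha=(1-\alpha)z'+\alpha z$ with $0\le\alpha\le1/2$ has the form $(s^2,x_\alpha)$ with $x_\alpha\le s$.*

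PROOF. Put $\xi=y/r\ge1$, $q=re^{-\xi}$ and $s=\lfloor q^2/(4r)\rfloor$. Then
$$r\ge q\ge q^2/r\ge ye^{-3\xi}\ge e^{4}r^+\ge32r^+.$$
This gives the bounds on $s$, and also $q\ge2$. Take $z=(n,x)$ from Lemma 4.3(c).

For $z'=(n',x')$ we have $n'\le s^2\le q^2/16\le n/16$. Thus $\alpha=(s^2-n')/(n-n')$ satisfies $0\le\alpha\le s^2/q^2\le1/16$. Moreover, $x_\alpha\le r^++s^2r/q^2\le s/2$. □

**LEMMA 4.5.** *If $r_{k+1}=0$, then $N\ge cd\ln^{(k)}d$.*

PROOF. Choose $j\le k$ with $r_j\ge1$ and $r_{j+1}=0$. Put $\zeta_i=2C_3y/r_i$. For $i<j$, rounding down loses at most a factor 2, so
$$\zeta_{i+1}\le4C_3e^{\zeta_i/2}\le e^{\zeta_i}.$$
The second step uses $\zeta_i\ge2C_3$ and $4C_3\le e^{C_3}$.

Since $r_{j+1}=0$, we also have $D\le y\le e^{\zeta_j}$. Therefore $\ln^{(k)}D\le\ln^{(j)}D\le\zeta_1\le CN/d$. □

### 4.3 Counting the Levels

**THEOREM 4.1 (LOWER BOUND).** *Under Assumption 1, for all sufficiently small $\varepsilon$ and all $k\ge1$,*
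$$N_k(\varepsilon)\ge c\,d\ln^{(k)}d.$$

PROOF. Fix a $k$-level strategy with excess error at most $\varepsilon$ and finite cost. Lemma 4.2 implies $B>3D^2$, so Lemma 4.1 applies to every $r$-status with $r\le D$.

Let the *median level* $\mathrm{med}(z)$ be the least $j$ with $h_1(z)+\dots+h_j(z)\ge H(z)/2$. We prove the following two lemmas below.

**LEMMA 4.6.** *If $C_2$ is large enough, every $r_1$-status $z$ has $\mathrm{med}(z)\ge2$.*

**LEMMA 4.7.** *If $C_3$ is large enough, the statuses in Lemma 4.4 satisfy $\mathrm{med}(z')>\mathrm{med}(z)$.*

Suppose that $r_{k+1}\ge1$. Applying Lemma 4.4 to $r_1,\dots,r_k$ gives statuses $z_1,\dots,z_k$ with
$$2\le\mathrm{med}(z_1)<\dots<\mathrm{med}(z_k)\le k.$$
This is impossible. Hence $r_{k+1}=0$, and Lemma 4.5 completes the proof. □

Both lemmas rely on a counterpart of Lemma 4.1.

**LEMMA 4.8.** *For every integer $4\le s\le D$, we have $s^2H(s^2,s)\le CR_y(s^2,s)$.*

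PROOF. Apply (B) with $n=s^2$ and $F=\{|S_n|\ge2s\}$. By (4) and Lemma 4.2, the left side is at least $(p_0/2)\sum_{t=n}^{2n-1}H(t,2s)$. For every level,
$$\cosh(2\theta_is)\ge\cosh^2(\theta_is)\ge(1+n\psi_i)\cosh(\theta_is),\qquad \sum_{j<n}e^{-j\psi_i}\ge\frac n{1+n\psi_i}.$$
So the left side is at least $(p_0/2)\,nH(n,s)$.

On the right side, level $i$ contributes at most $g_ie^{-n\psi_i-2\theta_is}$ by (3). It also contributes at most $g_iu_iy\,e^{-n\psi_i}$ by Lemma 4.3(b). Use the first bound when $u_iy\ge1$. Otherwise use the second, noting that $u_i<1/s$ and hence $\theta_is\le2$. The total is at most $e^2R_y(n,s)$. □

PROOF OF LEMMA 4.6. Write $r=r_1$ and $z=(n,x)$, and suppose that $H(z)\le2h_1(z)$. We show that $D\le Cr$ with $C$ independent of $C_2$. This is a contradiction once $C_2>C$.

*Case 1: $u_1\ge1/D$.* Here $R_y=R_D$. Since $\psi_i\ge\psi_1$, the ratio $R_D/h_1$ is nonincreasing in both coordinates. Lemmas 4.8 and 4.1 give
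$$D^2\le C\frac{R_D(D^2,D)}{h_1(D^2,D)}\le C\frac{R_D(z)}{h_1(z)}\le CrD.$$

*Case 2: $u_1<1/D$.* Put $T=D^2$ and $U=E_{u_1}\max(\tau-T,0)<\infty$. Since $T\psi_1\le1$, equation (2) and Lemma 4.2 give
$$U\ge T\Pr{}_{u_1}(\tau>2T)\ge cT.$$
The function $I(t)e^{t\psi_1}$ is nonincreasing. Thus (B), applied at time $T$ to the whole sample space, gives
$$w_1U\le e\,I(T)\sum_{t\ge T}\Pr{}_{u_1}(S_t=0,\ \tau>t).$$

Split the sum into blocks of $T$ steps. Whatever the past, the expected number of ties in a block is at most $\sum_{j<T}\Pr(S_j=0)\le CD$. The sum is therefore at most
$$CD\sum_{j\ge1}\Pr{}_{u_1}(\tau>jT)\le CD(1+U/T)\le CU/D.$$
Hence $Dw_1\le CI(T)$.

It remains to bound $I(T)$. For every level,
$$u_ir\le\min(1,u_ir)e^{\theta_ir},\qquad e^{3r^2\psi_i}=Ee^{\theta_iS_{3r^2}}\ge\Pr(S_{3r^2}\ge2r)\,e^{2\theta_ir}\ge ce^{2\theta_ir}.$$
Since $T-n\ge3r^2$ and $x\le r$, these give $rI(T)\le CR_r(z)$ term by term. By Lemma 4.1 and $\theta_1x\le1$,
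$$I(T)\le CrH(z)\le Crh_1(z)\le Crw_1.$$
Thus $D\le Cr$. □

PROOF OF LEMMA 4.7. Suppose that $\mathrm{med}(z')\le j=\mathrm{med}(z)$. Then the levels $i\le j$ carry at least half of $H(z')$, and the levels $i\ge j$ carry at least half of $H(z)$.

Put $Q=R_y/H$, which is nonincreasing in the lead. Put $\tilde h_i(n,x)=w_ie^{\theta_ix-n\psi_i}$, so that $h_i\le\tilde h_i\le2h_i$. With $z=(n,x)$ and $z'=(n',x')$, define
$$\phi(\theta)=\theta(x-x')-(n-n')\ln\cosh\theta.$$
This function is concave, $\phi(0)=0$, and
$$\tilde h_i(z_\alpha)=\tilde h_i(z')\,e^{\alpha\phi(\theta_i)}=\tilde h_i(z)\,e^{-(1-\alpha)\phi(\theta_i)}. \tag{5}$$

*Case 1: $\phi(\theta_j)\ge0$.* Concavity gives $\phi(\theta_i)\ge0$ for $i\le j$. By (5), $H(s^2,s)\ge H(z_\alpha)\ge H(z')/4$. Also $R_y(s^2,s)\le R_y(z')$, because $s^2\ge n'$ and $s\ge x'$. Hence $Q(s^2,s)\le4Q(z')$.

*Case 2: $\phi(\theta_j)<0$.* Concavity gives $\phi(\theta_i)\ge\phi(\theta_j)$ for $i\le j$, and $\phi(\theta_i)\le\phi(\theta_j)$ for $i\ge j$. Summing (5) over these two ranges gives
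$$4H(z_\alpha)\ge H(z')\,e^{\alpha\phi(\theta_j)},\qquad 4H(z_\alpha)\ge H(z)\,e^{-(1-\alpha)\phi(\theta_j)}.$$
Their weighted geometric mean is $4H(z_\alpha)\ge H(z')^{1-\alpha}H(z)^\alpha$. By Hölder's inequality, $R_y(z_\alpha)\le R_y(z')^{1-\alpha}R_y(z)^\alpha$. Hence
$$Q(s^2,s)\le Q(z_\alpha)\le4Q(z')^{1-\alpha}Q(z)^\alpha.$$

Lemma 4.1 gives $Q(z')\le Cr^+y$ and $Q(z)\le Cry$. Since $r^+\le r$ and $\alpha\le1/2$, both cases give $Q(s^2,s)\le Cy\sqrt{rr^+}$. With $\xi=y/r\ge1$, Lemmas 4.4 and 4.8 now give
$$y^2e^{-6\xi}/64\le s^2\le Cy\sqrt{rr^+}\le Cy^2e^{-C_3\xi/2}.$$
The constant $C$ is independent of $C_3$, so this is false for large $C_3$. □

## 5. MATCHING STRATEGIES

In this section, we construct a model that attains Theorem 4.1. We then show that its strategy can be replaced by a short list of linear thresholds.

### 5.1 The Tower Model

Algorithm 1 spaces the levels as a tower of exponentials. The absolute constant $K\ge1$ is fixed in the proof of Lemma 5.1. The weights are left unnormalized, since a common factor does not change the optimal strategies.

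**Algorithm 1: Generate Tower Model**

> **Input:** Number of levels $k$, integer scale $\Delta\ge2$
>
> **Output:** A model, a loss ratio and a budget
>
> 1. Set $t_1\leftarrow1$, $\ t_2\leftarrow\exp(2\ln^{(k)}\Delta)$, and $t_{j+1}\leftarrow\exp(2\sqrt{t_j})$ for $j\ge2$.
> 2. For each $j$ with $t_j\le\Delta/2$, create a level with $\theta_j=t_j/\Delta$, $\ w_j^+=t_j^{-7}$ and $w_j^-=0$.
> 3. Return these levels with $\lambda=K\Delta^2$ and $B=\infty$.

For $j\ge2$ we have $\sqrt{t_{j+1}}=\exp\sqrt{t_j}$. Hence $\sqrt{t_{k+1}}\ge\Delta$, and at most $k$ levels are created. Also $t_{j+1}\ge7t_j$ for all $j$.

An optimal strategy for this model exists. Indeed, a Bayes sequential procedure exists whenever the hypotheses and decisions are finite, the loss is bounded, and observations have a fixed positive price [4].

**THEOREM 5.1 (UPPER BOUND).** *Under Assumption 1, every optimal strategy for the output of Algorithm 1 satisfies*
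$$\mathrm{exc}(\tau)\le C\Delta^{-1-\gamma},\qquad\mathrm{cost}(\tau)\le C\Delta\ln^{(k)}\Delta.$$

PROOF. Put $F_j(n,x)=\theta_jx-n(\psi_j-\psi_1)$. We use only the following properties of the strategy, which are proved below.

**LEMMA 5.1.** *(i) Every terminal status has $x\ge\Delta$, or has $F_j\ge6\ln t_j$ for some level $j\ge2$.*

*(ii) Every status at which the strategy continues with positive probability has $F_j\le9\ln t_j+\ln(8K)$ for all levels $j$.*

*Error.* Let $j\ge2$. Since $7\theta_1\le\theta_j\le1/2$, we have $\psi_j-\psi_1\ge\theta_j^2/4$. Thus $F_j\ge6\ln t_j$ implies
$$x\ge1/\theta_j\qquad\text{and}\qquad\theta_jx/2-n\theta_j^2/8\ge3\ln t_j.$$
The processes $\exp(\pm\theta_jS_n/2-n\theta_j^2/8)$ are nonnegative supermartingales under $\Pr$. By the maximal inequality, the fair walk ever reaches such a status with probability at most $2t_j^{-3}$. Property (i) and equation (2) now give
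$$e(u)\le\sum_{j\ge1}t_j^{-3}e^{-u/\theta_j}.$$
By Assumption 1,
$$\int_0^1(f(u)-f(-u))e^{-u/\theta_j}du\le C\theta_j^{1+\gamma}+e^{-1/(2\theta_j)}\le C\theta_j^{1+\gamma}.$$
Hence $\mathrm{exc}(\tau)\le C\Delta^{-1-\gamma}\sum_jt_j^{\gamma-2}\le C\Delta^{-1-\gamma}$.

*Cost.* Put $v_j=(9\ln t_j+\ln(8K))/\theta_j$. By (ii), the strategy continues only while $x\le v_1$ and $x\le v_j+\theta_jn/2$ for every $j$. For $u\le\theta_1$, equation (2) gives
$$E_u\tau\le\cosh(2\theta_1v_1)\,(v_1+1)^2\le C\Delta^2.$$
For $u\ge\theta_j$, Wald's identity applied to $S_n-\theta_jn/2$ at truncated stopping times gives $E_u\tau\le2(v_j+1)/u$.

The ranges $u\le\theta_1$ and $u\ge1/2$ therefore contribute $O(\Delta)$ to (1). On the part of $[t_j/\Delta,\,t_{j+1}/\Delta]$ below $1/2$, use the bound for level $j$. We obtain
$$\mathrm{cost}(\tau)\le C\Delta\Big(1+\ln t_2+\sum_{j\ge2}\frac{\ln t_j\,\ln t_{j+1}}{t_j}\Big).$$
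The sum equals $\sum_{j\ge2}2(\ln t_j)/\sqrt{t_j}=O(1)$, and $\ln t_2=2\ln^{(k)}\Delta$. □

PROOF OF LEMMA 5.1. (i) Let $(n,x)$ be terminal with $x<\Delta$. Apply Lemma 4.1 with $r=y=\Delta$, and keep only the first term of $R_\Delta$. This gives $H(n,x)\ge cKe^{-n\psi_1}$. Fix $K\ge1$ with $cK\ge3$.

Since $h_1(n,x)\le2e^{-n\psi_1}$, we obtain $\sum_{j\ge2}t_j^{-7}e^{F_j}\ge1$. As $\sum_{j\ge2}1/t_j<1$, some $j\ge2$ has $e^{F_j}\ge t_j^6$.

(ii) The claim is immediate if $\theta_jx<1$, so assume $\theta_jx\ge1$. Apply (B) conditionally on $\{\tau>n,\ |S_n|=x\}$, and restart the walk at $x$. Let $\tau'=\tau-n\ge1$, and let $\sigma$ be the time of the next tie.

Since $\cosh v\ge e^v/2$, the left side of (B) is at least
$$\tfrac12w_je^{\theta_jx-n\psi_j}E^x_{u_j}\tau'.$$
By (3) and $\sum_ig_i\le\lambda$, the right side is at most $\lambda e^{-n\psi_1}\Pr^x(\sigma<\tau')$. In particular, $E^x_{u_j}\tau'<\infty$.

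Let $T=\min(\sigma,\tau')$. The likelihood ratio of $\Pr^x$ to $\Pr^x_{u_j}$ at time $T$ is $Z=e^{-\theta_j(S_T-x)+T\psi_j}$. On $\{\sigma<\tau'\}$ we have $Z\ge e$, and hence $Z\le4(Z-1-\ln Z)$. The expression $Z-1-\ln Z$ is always nonnegative, and $E^x_{u_j}Z\le1$. Wald's identity gives
$$\Pr{}^x(\sigma<\tau')\le4E^x_{u_j}[-\ln Z]=4(\theta_ju_j-\psi_j)E^x_{u_j}T\le4\theta_j^2E^x_{u_j}\tau'.$$
Comparing the two sides of (B) yields $e^{F_j}\le8\lambda\theta_j^2/w_j=8Kt_j^9$. □

**COROLLARY 5.1.** *Under Assumption 1, for sufficiently small $\varepsilon$ and uniformly in $k\ge1$,*
$$N_k(\varepsilon)=\Theta\big(\varepsilon^{-1/(1+\gamma)}\ln^{(k)}(1/\varepsilon)\big).$$
*The optimal cost over all strategies is $\Theta(\varepsilon^{-1/(1+\gamma)})$. Models with $k(\varepsilon)$ levels attain this order if and only if $k(\varepsilon)\ge\ln^*(1/\varepsilon)-O(1)$.*

PROOF. Combine Theorem 4.1 with Theorem 5.1 for $\Delta=\lceil Cd\rceil$. For unrestricted strategies, the lower bound is Lemma 4.3(a), and the upper bound follows by taking $k=\ln^*(1/\varepsilon)$. Finally, $\ln^{(k)}(1/\varepsilon)$ is bounded exactly when $\ln^*(1/\varepsilon)-k$ is bounded above. □

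The profit-maximizing strategy for the true distribution, which is the strategy studied in [8], attains the optimal order. To see this, take a strategy with excess error at most $\varepsilon/2$ and cost $N_0=\Theta(d)$, and set $\lambda=2N_0/\varepsilon$. The minimum of $\lambda\cdot\mathrm{exc}+\mathrm{cost}$ is at most $2N_0$. A minimizer therefore has excess error at most $\varepsilon$ and cost at most $2N_0$.

In the Beta case this choice gives $\lambda=\Theta(\varepsilon^{-3/2})$. The table of [8] then has $\Theta(\lambda^2)=\Theta(\varepsilon^{-3})$ entries.

### 5.2 Decision-Making with Linear Thresholds

A *$k$-line strategy* is given by at most $k$ inequalities $x\ge v_j+\beta_jn$ with arbitrary real coefficients. It stops as soon as one of them holds. It need not be optimal for any model.

**THEOREM 5.2.** *Under Assumption 1, for sufficiently small $\varepsilon$ and uniformly in $k\ge1$, the optimal cost of a $k$-line strategy with excess error at most $\varepsilon$ is $\Theta(d\ln^{(k)}d)$.*

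PROOF. For the upper bound, stop when $F_j\ge9\ln t_j+\ln(8K)$ for some level $j$. This strategy has both properties in Lemma 5.1, so the proof of Theorem 5.1 applies.

For the lower bound, take a strategy of finite cost and use Subsection 4.2. No inequality holds at $(s^2,s)$ for an integer $4\le s\le D$. Otherwise the strategy would stop by time $s^2$ whenever $|S_{s^2}|\ge s$, contrary to (4) and Lemma 4.2.

Some line has slope at most $1/(2D)$. If not, take a run that continues at time $D^2$ with lead $x$. At every later time $n$, all thresholds exceed $\max(x,D)+(n-D^2)/(2D)$. The walk can stay at leads at most $\max(x,D)$ for any fixed number of steps. By the strong law of large numbers, for every $0\le u<1/(2D)$ it then has positive probability of never stopping. The cost would be infinite.

Now suppose that $r_{k+1}\ge1$, and take $z_1,\dots,z_k$ from Lemma 4.4. The inequality of slope at most $1/(2D)$ holds at none of them, since it would then hold at $(D^2,D)$. No inequality holds at two of them, since it would then hold at $z_\alpha$ and hence at $(s^2,s)$.

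But each $z_i$ is terminal and satisfies some inequality. This requires $k+1$ lines. Hence $r_{k+1}=0$, and Lemma 4.5 applies. □

## 6. RELATED WORK

The closest work is that of Gao et al. [8]. We take from it the Beta model, the profit objective, and the observation that accuracy improves only at ties. It compares the Beta model with CrowdScreen [13] experimentally.

Dai et al. [7] control crowdsourcing workflows with decision processes that model difficulty. Khetan and Oh [10] quantize difficulty on a geometric grid. Their bounds involve the mean inverse squared bias, which is infinite under Assumption 1. Abraham et al. [1] analyse a stopping threshold that grows roughly as the square root of the number of answers. Boyarskaya and Ipeirotis [5] collect exact formulas for stopping at a fixed lead, and they discuss the error floor caused by misleading questions. Huang et al. [9] study Bayesian stopping for language model answers when the true answer distribution belongs to a known finite list.

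In sequential analysis, the optimality of a fixed lead for a fixed accuracy is due to Wald and Wolfowitz [15]. Chernoff [6] and Moriguti and Robbins [12] studied tests of a sign under smooth priors, and Lai [11] gave nearly optimal curved boundaries. We do not claim the order of the unrestricted optimum as new. Anderson [3] studied straight-line boundaries. Schwarz [14] found the limiting shape of Bayes testing regions for a fixed prior as the price of an observation tends to zero. Our martingale and change-of-measure tools are standard in this literature. Iterated logarithms also arise in the work of Agarwal et al. [2] on selecting biased coins, where the limited resource is the number of adaptive rounds.

Our work differs in three ways: (1) the strategy is computed under one distribution and evaluated under another; (2) the lower bound allows the whole model to change with the target error; (3) the bounds are tight for all numbers of levels at once. We know of no earlier lower bound of this kind for models with two or more levels.

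## 7. CONCLUSION

Modelling question difficulty reduces the number of answers that a crowdsourcing system must buy. For two-choice questions with Beta$(a,b)$ accuracy and $a>b$, we have shown that the saving over the best fixed accuracy model is a factor $\Theta(\ln(1/\varepsilon))$. With $k$ levels, none of which favours wrong answers, the remaining factor is $\Theta(\ln^{(k)}(1/\varepsilon))$. At a constant factor in cost, the model of Gao et al. can thus be reduced to $\ln^*(1/\varepsilon)-O(1)$ levels, and no further. The results are asymptotic, and we have not determined the leading constants.

## 8. REFERENCES

[1] I. Abraham, O. Alonso, V. Kandylas, and A. Slivkins. Adaptive crowdsourcing algorithms for the bandit survey problem. *COLT*, 2013.

[2] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

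[3] T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.*, 31:165–197, 1960.

[4] K. J. Arrow, D. Blackwell, and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17:213–244, 1949.

[5] M. Boyarskaya and P. Ipeirotis. A design calculus for δ-margin majority voting: Quality, cost, and payment. arXiv:2111.06390.

[6] H. Chernoff. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*, volume 1, pages 79–91, 1961.

[7] P. Dai, C. H. Lin, Mausam, and D. S. Weld. POMDP-based control of workflows for crowdsourcing. *Artificial Intelligence*, 202:52–85, 2013.

[8] J. Gao, X. Liu, B. C. Ooi, H. Wang, and G. Chen. An online cost sensitive decision-making method in crowdsourcing systems. *SIGMOD*, 2013.

[9] J. Huang, W. Ma, and Z. Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395, 2026.

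[10] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. arXiv:1602.03481, 2016.

[11] T. L. Lai. Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.*, 16:856–886, 1988.

[12] S. Moriguti and H. Robbins. A Bayes test of "p ≤ 1/2" versus "p > 1/2". *Rep. Statist. Appl. Res. JUSE*, 9:39–60, 1962.

[13] A. Parameswaran, H. Garcia-Molina, H. Park, N. Polyzotis, A. Ramesh, and J. Widom. CrowdScreen: Algorithms for filtering data with humans. *SIGMOD*, pages 361–372, 2012.

[14] G. Schwarz. Asymptotic shapes of Bayes sequential testing regions. *Ann. Math. Statist.*, 33:224–236, 1962.

[15] A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*, 19:326–339, 1948.
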